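# Finding Relevant Variables in One Pass: A Proof by Halving a Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing many variables often wants only the few that explain its data. Guijarro, Tarui and Tsukiji showed that random examples and membership queries find such variables under any distribution, in time almost linear in the number $r$ of relevant ones. Their proof cuts the run into stages and bounds the failure probability of each. In this paper we delete the stages and use one inequality: every example multiplies the expected weight of the current set of variables by at most $1-\varepsilon/2$. The argument gives all the bounds of their theorem, and needs only $O((r+\log(1/\delta))/\varepsilon)$ examples.

## 1 Introduction: Setting and Plan

We give a short proof of the main theorem of Guijarro, Tarui and Tsukiji [9, Theorem 1] on selecting variables in the PAC model [11] with membership queries [1]. We first recall their terms. An *instance* is a string in $\{0,1\}^n$, viewed as an assignment to the variables $x_1,\dots,x_n$.

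**Definition 1.** *A variable is* relevant *to a Boolean function $h$ if flipping it in some instance changes the value of $h$. The set of these variables is $\mathrm{rel}(h)$.*

A target $f$ with $|\mathrm{rel}(f)|\le r$ and a distribution $\mathcal D$ on instances are fixed and unknown. The learner may draw independent examples $(A,f(A))$ with $A$ distributed as $\mathcal D$. It may also ask a *membership query* for the value of $f$ at any instance. Throughout, $1\le r\le n$ and $0<\varepsilon,\delta<1$, and $\log n$ stands for $\lceil\log_2 n\rceil$.

**Definition 2.** *A set $V$ of variables is a* $(1-\varepsilon)$-dominator *if some $h$ with $\mathrm{rel}(h)\subseteq V$ satisfies $\mathrm{Prob}_{A\sim\mathcal D}\{h(A)\ne f(A)\}\le\varepsilon$. Otherwise we call $V$* bad.

Every superset of a dominator is a dominator, and $\mathrm{rel}(f)$ is one. The result to be proved is the following.

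**Main Theorem ([9]).** *There is an algorithm that outputs a set of relevant variables which, under any $\mathcal D$, is a $(1-\varepsilon)$-dominator with probability greater than $1-\delta$. For some $m_0=O(\varepsilon^{-1}\log(r/\delta))$, it takes at most $rm_0$ examples, at most $r(m_0+\log n)$ membership queries and $O(nr(m_0+\log n))$ time.*

The algorithm in [9], called MsrDist, restarts a counter whenever it finds a variable. Its analysis is not long, but it divides the run into stages that begin at random times, estimates the failure of one stage, and shares $\delta$ among the stages by a union bound. Our proof has no counter, stages or union bound, and it does not replace them with a concentration theorem.

The complete proof is Lemma 1 below together with Section 2. The other two sections are supplements: Section 3 treats the stopping rule of MsrDist itself, and Section 4 treats the remaining bounds of [9].

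As in [9], variables are extracted by the folklore binary search (see also [3]).

**Definition 3.** *The instance $A_V$ is obtained from $A$ by setting all variables outside $V$ to $0$. A* witness outside $V$ *is a pair $(A,B)$ with $A_V=B_V$ and $f(A)\neq f(B)$.*

**Lemma 1.** *From a witness outside $V$ and its two labels, a variable in $\mathrm{rel}(f)-V$ can be found with at most $\log n$ membership queries in $O(n\log n)$ time.*

*Proof.* Let $C_i$ take its first $i$ bits from $B$ and the rest from $A$, so that $f(C_0)\ne f(C_n)$. Query the midpoint, keep the half whose endpoints have different values, and repeat. At most $\log n$ queries, each written in $O(n)$ time, give an $i$ with $f(C_{i-1})\ne f(C_i)$. Thus $x_i$ is relevant. Since $A$ and $B$ differ at $x_i$, it is not in $V$. ∎

## 2 Halving the Weight of a Bad Set

This section proves the Main Theorem. We keep the test of [9], which compares $f(A)$ with $f(A_V)$, and repeat it a fixed number of times.

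The counter of [9] belongs to the standard stagewise conversion to PAC learning that goes back to Angluin [1]. It appears again, with the same union bound, in Bshouty's junta tester [5, Lemma 10]. Littlestone's conversion [10] uses Chernoff bounds for supermartingales and ends with a separate phase that tests hypotheses.

The closest loop to ours is the tester SimpleDJunta of Chen, Liu, Servedio, Sheng and Xie [6, Section 3], who trace it to Blais [2]. It also has a fixed number of rounds, and is analyzed by a coupling with independent coins and a Chernoff bound. That analysis could be adapted to give the order of our sample bound, so we claim neither the loop nor the bound as a new idea.

We instead let an expected weight decay and apply Markov's inequality, a method known as multiplicative drift [7, 8]. What we add is the choice of a weight that vanishes on dominators. It works because a growing set never stops being a dominator, even though the error of $f(A_V)$ as a predictor of $f(A)$ may go up. So the algorithm never has to recognize that it has succeeded.

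```
Procedure OnePass
  Input: Integers n and m.
  Output: A subset of rel(f).
  Set V := ∅.
  Do m times
    Draw an example (A, f(A)) and query f(A_V).
    If f(A) ≠ f(A_V) then add to V the variable that Lemma 1 finds from (A, A_V).
  EndDo
  Output V.
EndProc
```

We call one execution of the loop body a *round*.

**Definition 4.** *The* weight *$w(V)$ is $2^{-|V|}$ if $V$ is bad, and $0$ otherwise.*

**Lemma 2.** *If a round starts from $V$ and ends with $V'$, then $\mathrm E[w(V')]\le(1-\varepsilon/2)\,w(V)$.*

*Proof.* If $V$ is a dominator, so is $V'$, and both sides are $0$. If $V$ is bad, the function $A\mapsto f(A_V)$ depends only on $V$, so it disagrees with $f$ with probability greater than $\varepsilon$. In that event $V$ gains a variable and loses at least half of its weight. Otherwise nothing changes. ∎

**Theorem 1.** *Let $m$ be the least integer greater than $(2/\varepsilon)\ln(2^{r-1}/\delta)$. OnePass outputs a set of relevant variables, which is a $(1-\varepsilon)$-dominator with probability greater than $1-\delta$. It takes $m$ examples, at most $m+r\log n$ membership queries and $O(n(m+r\log n))$ time.*

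*Proof.* Each search adds a new relevant variable, so there are at most $r$ searches. Apart from them, a round costs one example, one query and $O(n)$ time.

A bad output $V$ is a proper subset of $\mathrm{rel}(f)$, so its weight is at least $2^{1-r}$. The initial weight is at most $1$, and each round uses a fresh example. Applying Lemma 2 $m$ times gives
$$2^{1-r}\,\mathrm{Prob}\{V\text{ is bad}\}\;\le\;\mathrm E[w(V)]\;\le\;(1-\varepsilon/2)^m\;\le\;e^{-\varepsilon m/2}\;<\;2^{1-r}\delta .\qquad∎$$

Now let $m_0$ be the least integer greater than $(2/\varepsilon)\ln(r/\delta)$. Since $2^{r-1}/\delta\le(r/\delta)^r$, we have $m\le rm_0$. Hence Theorem 1 gives all three bounds of the Main Theorem, and the proof is complete.

## 3 Weighing the Original Counter

The theorem in [9] is stated for MsrDist by name, so we also verify it for that procedure. MsrDist performs the same rounds as OnePass, with a counter $c$ that starts at $0$. A round that adds a variable resets $c$ to $0$, and any other round increases $c$ by $1$. The run ends when $|V|=r$ or $c=m_0$.

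Here the weight must account for the counter. It expresses the union bound of [9] in another form, and shows the bookkeeping that OnePass avoids.

**Theorem 2.** *MsrDist satisfies the Main Theorem with the above $m_0$.*

*Proof.* At most $m_0$ rounds start from each of the sizes $|V|=0,\dots,r-1$. So there are at most $rm_0$ rounds and $r$ searches, which gives the costs. By Lemma 1, $V\subseteq\mathrm{rel}(f)$ throughout.

Give a state weight $0$ if $V$ is a dominator; it then stays $0$. If $V$ is bad, give it weight $k+(1-\varepsilon)^{-c}$, where $k=r-1-|V|\ge0$. From such a state, adding a variable leaves weight at most $k$. Adding none has probability less than $1-\varepsilon$ and leaves weight $k+(1-\varepsilon)^{-c-1}$. Thus no round increases the expected weight.

The initial weight is at most $r$. Freezing the state once the run ends, we see that the expected weight after $rm_0$ rounds is at most $r$. A bad output has $c=m_0$, and hence weight at least $(1-\varepsilon)^{-m_0}$. Its probability is therefore at most $r(1-\varepsilon)^{m_0}<\delta$. ∎

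## 4 Recovering the Other Bounds

The bounds of [9, Theorem 4] concern the uniform distribution and allow $O((r/\varepsilon)\log(r/\delta))$ examples. OnePass already meets them, so we do not analyze the influence-based procedure used there.

Theorems 2 and 3 of [9] spend more examples in order to ask only $r\log n$ queries. Stages can be dropped from these too. One sample suffices, by the usual counting of consistent hypotheses [4], which [9] applies once per stage.

```
Procedure OneSample
  Input: Integers n and m.
  Output: A subset of rel(f).
  Draw m examples and set V := ∅.
  Do while two of the examples form a witness outside V
    Add to V the variable that Lemma 1 finds from this witness.
  EndDo
  Output V.
EndProc
```

**Theorem 3.** *OneSample asks at most $r\log n$ membership queries and takes $O(n(m+r\log n))$ time.*

*(a) If $m>\varepsilon^{-1}\ln(2^{2^r}/\delta)$, it outputs a $(1-\varepsilon)$-dominator with probability greater than $1-\delta$.*

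*(b) If $\mathcal D$ is uniform and $m>2^r\ln(2^r/\delta)$, it outputs $\mathrm{rel}(f)$ with probability greater than $1-\delta$.*

*Proof.* There are at most $r\le n$ searches. Keep the examples in lists according to $A_V$. Splitting the lists by a new variable and looking for a list with both labels takes $O(m)$ steps. This gives the costs.

At the end no list contains both labels. So some $h$ with $\mathrm{rel}(h)\subseteq V\subseteq\mathrm{rel}(f)$ agrees with the whole sample.

(a) There are at most $2^{2^r}$ functions of the variables in $\mathrm{rel}(f)$. The probability that one of error greater than $\varepsilon$ agrees with the sample is at most $2^{2^r}e^{-\varepsilon m}<\delta$.

(b) The sample misses some assignment to $\mathrm{rel}(f)$ with probability at most $2^re^{-m/2^r}<\delta$. If it misses none, then $h=f$, and so $V=\mathrm{rel}(f)$. ∎

Part (b) gives [9, Theorem 3] without the factor $\log n$ in the sample size. Part (a) gives [9, Theorem 2] once the factor printed there as $\log(1/\varepsilon)$ is read as $1/\varepsilon$.

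That correction is necessary for the procedure in [9]. Take $n=r=1$, $f=x_1$ and $\mathrm{Prob}\{x_1=1\}=2\varepsilon<1/2$. The empty set is bad, and $m$ examples contain a witness with probability at most $2\varepsilon m$.

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
2. E. Blais. Testing juntas nearly optimally. In *Proc. 41st STOC*, pages 151–158, 2009.
3. A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40, 1995.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.
5. N. H. Bshouty. Almost optimal distribution-free junta testing. In *Proc. 34th CCC*, 2019. arXiv:1901.00717.
6. X. Chen, Z. Liu, R. A. Servedio, Y. Sheng, and J. Xie. Distribution-free junta testing. In *Proc. 50th STOC*, 2018. arXiv:1802.04859.
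7. B. Doerr and L. A. Goldberg. Adaptive drift analysis. *Algorithmica*, 65(1):224–250, 2013.
8. B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.
9. D. Guijarro, J. Tarui, and T. Tsukiji. Finding relevant variables in PAC model with membership queries. In *Proc. ALT 1999*, volume 1720 of *LNAI*, pages 313–322, 1999.
10. N. Littlestone. From on-line to batch learning. In *Proc. 2nd COLT*, pages 269–284, 1989.
11. L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
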